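# Two-sided estimates for the distribution of the weighted supremum of the correlogram error of a stationary Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the error of the correlogram of a centered, mean square continuous, stationary Gaussian process. The error is multiplied by a weight $c(T)$ and maximized over the lags $a\le\tau\le b$ and all averaging times $T\ge b$. For every spectral measure and every nonnegative locally bounded weight, we bound the tail of this supremum from above and from below by the same expression, up to constants depending only on $a/b$. This gives a necessary and sufficient condition for the supremum to be finite. We also prove a law of the iterated logarithm in the uniform metric, with the exact constant, under an optimal weighted square integrability condition on the spectral density.

*Key words and phrases.* Square-Gaussian processes, correlogram, random Fourier series, law of the iterated logarithm.

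## 1. Introduction

Let $\hat\rho_T$ be the correlogram of a stationary Gaussian process with correlation function $\rho$, and let $0\le a<b$. Kozachenko and Fedoryanich [1] used their estimates for square-Gaussian processes on noncompact sets to bound from above the tail of
$$S=\sup_T\ \sup_{a\le\tau\le b}c(T)\,|\hat\rho_T(\tau)-\rho(\tau)|.$$
Their Theorems 3.1 and 3.2 require a spectral density $f$ with $\int f^2(\lambda)\ln^{2\alpha}(1+|\lambda|)\,d\lambda<\infty$ for some $\alpha>2$. They lead to the weight $T^{1/2}(\ln T)^{-\beta}$, $\beta>2$.

Entropy estimates and functional limit theorems for correlograms are given in [2, 3], and a test based on $L_p$ norms in [4]. Heyde [5] proved a law of the iterated logarithm for an autocorrelation of a linear process at a fixed lag. Such laws are also known for scalar functionals of Gaussian sequences under summability or regular variation assumptions on the correlations [6–9]. For general square-Gaussian processes, Talagrand [10] proved Sudakov-type lower bounds. Bednorz, Martynek and Meller [12] recently proved the moment estimate conjectured in [11]. That estimate is expressed through expected suprema, which it does not evaluate.

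Here we determine the tail of $S$ over $T\ge b$, up to constants, with no assumption on the spectral measure and with any nonnegative locally bounded weight (Theorem 3.1). For $f\in L_2$ we find exactly when the weight $(T/\ln\ln T)^{1/2}$ is admissible (Theorem 3.2). On the logarithmic scale of [1], $\alpha>1/2$ already gives the law of the iterated logarithm with the exact constant. For $\alpha=1/2$, no unbounded weight works for all $f$ (Theorem 3.3).

Two ideas come from earlier work. The upper bound uses the conditioning and concavity argument of Fernique and of Marcus and Pisier [13]. The lower bound uses a minoration of the kind introduced in [10].

## 2. Estimates for the supremum of square-Gaussian and stationary Gaussian processes

The letter $C$ and the signs $\lesssim$, $\gtrsim$, $\asymp$ refer to absolute constants. We write $\|\zeta\|_p=(E|\zeta|^p)^{1/p}$. The variables $g_j,g_j'$ are independent and standard normal.

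Let $W$ be an isonormal Gaussian process on a real separable Hilbert space with norm $|\cdot|$. For a symmetric Hilbert–Schmidt operator with spectral decomposition $A=\sum\alpha_i x_i\otimes x_i$, put
$$Q(A)=\sum\alpha_i\big(W(x_i)^2-1\big),\qquad Ag=\sum\alpha_iW(x_i)x_i .$$
The $Q(A)$ are the square-Gaussian random variables, and $EQ(A)Q(B)=2\langle A,B\rangle_{HS}$.

In this section $S=\sup_t|Q(A_t)|$, where $t$ runs over a countable set. We use the following known inequalities, valid for $1\le r\le p$:
$$\|S\|_p\lesssim (p/r)\|S\|_r,\tag{1}$$
$$\|S\|_p\lesssim ES+\sqrt p\,E\sup_t|A_tg|+p\sup_t\|A_t\|_{op},\tag{2}$$
$$\|Q(A)\|_p\gtrsim\sqrt p\,\|A\|_{HS}+p\|A\|_{op}.\tag{3}$$
Here (1) is hypercontractivity [14, Chapter 3], (2) is due to Borell and to Arcones and Giné (see [12, Lemma 4.2]), and for (3) see [15]. They pass from finitely many matrices to our setting by approximation.

For a finite index set with $ES>0$, the Carbery–Wright inequality [16] gives $P\{S\le\varepsilon ES\}\lesssim\sqrt\varepsilon$. Hence, in general,
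$$ES=\infty\quad\text{implies}\quad S=\infty\ \text{ almost surely}.\tag{4}$$

**Lemma 2.1.** *Let $x_1,y_1,x_2,y_2,\dots$ be a finite or infinite orthonormal system, and let $h_j(t)=\langle A_tx_j,x_j\rangle+\langle A_ty_j,y_j\rangle$. Then*
$$ES\gtrsim E\sup_t\Big|\sum_jh_j(t)g_j\Big|,\qquad ES\gtrsim \ln N\cdot\min_{j\le N}\sup_t|h_j(t)|.$$

*Proof.* The conditional expectation of $Q(A)$ given all $W(x_j)^2$ is $\sum\langle Ax_j,x_j\rangle(W(x_j)^2-1)$. The same holds for the $y_j$. By Jensen's inequality and the triangle inequality,
$$E\sup_t\Big|\sum_j h_j(t)(g_j^2-g_j'^2)\Big|\le 4ES .$$
The variable $g_j^2-g_j'^2$ has the law of $2g_j|g_j'|$. Integrating out the $g_j'$ gives the first bound. Conditioning instead on the moduli $|g_j^2-g_j'^2|$ shows that the left side is at least $E\max_j\big(|g_j^2-g_j'^2|\sup_t|h_j(t)|\big)$. Since $E\max_{j\le N}|g_j^2-g_j'^2|\gtrsim\ln N$, the second bound follows. ∎

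The next lemma is a variant of Talagrand's minoration. Its proof uses the change of measure familiar from the dual Sudakov inequality.

**Lemma 2.2.** *Let $N\ge2$ and $D\ge1$. Suppose that $A_1,\dots,A_N$ satisfy $\|A_k\|_{HS}=1$, $\|A_k\|_{op}\le D/\sqrt{\ln N}$, and $\langle A_k,A_l\rangle_{HS}\le1/2$ for $k\ne l$. Then $E\max_k|Q(A_k)|\gtrsim\sqrt{\ln N}/D$.*

*Proof.* Compression to a subspace does not increase the expectation. We may thus assume that the $A_k$ are matrices with the same operator norm bound, with $\|A_k\|_{HS}\le1$, and with $\langle A_k,A_k-A_l\rangle_{HS}\ge1/3$ for $k\ne l$. Then $Q(A)=g^TAg-\operatorname{tr}A$, where $g$ has law $P=N(0,I)$.

Put $\theta=\sqrt{\ln N}/(2D)$ and $P_k=N(0,I+\theta A_k)$. Since $\|\theta A_k\|_{op}\le1/2$,
$$\int(dP_k/dP)^2\,dP=\det(I-\theta^2A_k^2)^{-1/2}\le e^{\theta^2}\le N^{1/4}.$$
The events $B_k=\{Q(A_k)>Q(A_l)\text{ for all }l\neq k\}$ are disjoint. Fix $k$ with $P(B_k)\le1/N$. By the Cauchy–Schwarz inequality, $P_k(B_k)\le N^{-3/8}<4/5$.

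Let $\zeta=\max_l|Q(A_l)-\theta\langle A_k,A_l\rangle_{HS}|$. Outside $B_k$ we have $\zeta\ge\theta/6$, so $\int\zeta\,dP_k\ge\theta/30$.

The quadratic forms in $\zeta$ are centered under $P_k$. Also, $N(0,\frac32I)$ is the convolution of $P_k$ with a centered Gaussian law. Jensen's inequality therefore gives $\int\zeta\,dP_k\le\frac32E\max_l|Q(A_l)|$. ∎

For a finite measure $\mu$ on $\mathbb R$ with mass $|\mu|$, let $Z_\mu$ be a separable centered Gaussian process with correlation function $\int\cos\lambda h\,\mu(d\lambda)$. Put
$$\mathcal G(\mu)=E\sup_{[0,1]}|Z_\mu|,\qquad d_\mu^2(h)=\int|e^{i\lambda h}-1|^2\mu(d\lambda).$$
The functional $\mathcal G$ is monotone and countably subadditive, and $\mathcal G(t\mu)=\sqrt t\,\mathcal G(\mu)$. Let $\bar d_\mu$ be the nondecreasing rearrangement of $d_\mu$ on $[0,1]$. The Dudley–Fernique theorem, in its rearrangement form (see [13] and [14, Chapter 13]), states that
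$$\mathcal G(\mu)\asymp|\mu|^{1/2}+\int_0^1\frac{\bar d_\mu(u)\,du}{u\sqrt{\ln(e/u)}}.\tag{5}$$
We need three standard properties of $\mathcal G$.

**Lemma 2.3.**

(i) *If $d_\mu^2(h)\le A^2d_\nu^2(h)+B^2\sqrt h$ on $[0,1]$, where $A,B\ge0$, then $\mathcal G(\mu)\lesssim|\mu|^{1/2}+A\,\mathcal G(\nu)+B$.*

(ii) *If $\nu$ is the image of $\mu$ under a map that moves every point by at most 1, then $\mathcal G(\nu)\asymp\mathcal G(\mu)$.*

(iii) *If $\mu$ is random and $E|\mu|<\infty$, then $E\,\mathcal G(\mu)\lesssim\mathcal G(E\mu)$.*

*Proof.* For (i), use the Sudakov–Fernique inequality to compare $Z_\mu$ with $AZ_\nu+BZ'$, where $Z'$ is an independent fractional Brownian motion of index $1/4$. Statement (ii) follows from (i), because $|d_\mu(h)-d_\nu(h)|\le h|\mu|^{1/2}$.

The kernel in (5) decreases. The integral is therefore a mixture of the functionals $\int_0^s\bar d=\inf\{\int_Bd:\ B\subset[0,1],\ \operatorname{mes}B=s\}$. These are monotone and concave in $d$. Since $Ed_\mu\le d_{E\mu}$, (iii) follows. ∎

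## 3. Two-sided estimates for the uniform error of the correlogram

Let $\xi$ be a real, centered, measurable, mean square continuous, stationary Gaussian process with
$$\rho(\tau)=\int_{[0,\infty)}\cos\lambda\tau\;G(d\lambda).$$
Here $G$ is an arbitrary finite nonzero measure. If $\xi$ has a spectral density $f$, then $G(d\lambda)=2f(\lambda)\,d\lambda$. Fix $0\le a<b$ and put
$$X(T,\tau)=\frac1T\int_0^T\xi(t+\tau)\xi(t)\,dt-\rho(\tau),\qquad \Delta(T)=\sup_{a\le\tau\le b}|X(T,\tau)|.$$
The paths of $\xi$ are locally square integrable, so $X$ is almost surely continuous.

For $n\ge0$ let $T_n=2^nb$. The intervals $I_{nj}=[j/T_n,(j+1)/T_n)$, $j\ge0$, are called the *cells of level $n$*. With $q_{nj}=G(I_{nj})$, define
$$m_n=\max_jq_{nj},\qquad v_n=\Big(\sum_jq_{nj}^2\Big)^{1/2},$$
$$z_n=E\sup_{0\le\tau\le b}\Big|\sum_jq_{nj}\Big(g_j\cos\frac{j\tau}{T_n}+g_j'\sin\frac{j\tau}{T_n}\Big)\Big|.$$
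The sequences $m_n$ and $v_n$ are nonincreasing, and $m_n\le v_n\lesssim z_n\le2\rho(0)$.

Replacing $\xi(t)$ by $\xi(bt)$, **we take $b=1$ in all proofs**. Then $z_n=\mathcal G(\mu_n)$ with $\mu_n=\sum_jq_{nj}^2\delta_{j/T_n}$, so (5) gives a deterministic formula for the order of $z_n$. The letter $\kappa$ denotes positive constants that depend only on $a/b$ and may change from line to line.

Regard the complex space $L_2(G)$ as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}\int x\bar y\,dG$. We may assume that $\xi(t)=W(\phi_t)$, where $\phi_t(\lambda)=e^{i\lambda t}$. Then $X(T,\tau)=Q(A_{T,\tau})$ with
$$A_{T,\tau}=\frac1{2T}\int_0^T(\phi_{t+\tau}\otimes\phi_t+\phi_t\otimes\phi_{t+\tau})\,dt .$$

**Lemma 3.1.** *Let $M_n=\sup_{T\ge T_n}\sup_{0\le\tau\le b}|X(T,\tau)|$. For every $p>0$,*
$$\|M_n\|_p\lesssim z_n+\sqrt p\,v_n+p\,m_n.\tag{6}$$
*Moreover, for every $\tau$,*
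$$\|sA_{s,\tau}\|_{op}\lesssim T_nm_n\qquad(0<s\le2T_n).\tag{7}$$

*Proof.* Write $T=T_n\ge1$ and $q_j=q_{nj}$, and let $\|\cdot\|$ be the norm of $C[0,1]$. The process $Y(s)=sX(s,\cdot)$, $Y(0)=0$, is continuous in $C[0,1]$ and has stationary increments.

*Step 1: the operator norm.* Multiplication by $e^{i\lambda\tau}$ is an isometry. By the Cauchy–Schwarz inequality and duality,
$$\|sA_{s,\tau}\|_{op}\le\sup_{|x|\le1}\int_0^{2T}\langle x,\phi_t\rangle^2dt=\sup_\psi\int|\hat\psi|^2dG.$$
Here $\hat\psi(\lambda)=\int\psi(t)e^{i\lambda t}dt$, and $\psi$ runs over the unit ball of the real space $L_2[0,2T]$. On each cell $I$,
$$\sup_I|\hat\psi|^2\le\int_I\big(T|\hat\psi|^2+2|\hat\psi\hat\psi'|\big)\,d\lambda .$$
Multiply by $G(I)\le m_n$, sum over the cells and apply Plancherel's identity. This gives (7).

*Step 2: the mean for fixed $0<s\le T$.* Let $\xi'$ be an independent copy of $\xi$, and put $D(\tau)=\int_0^s\xi(t+\tau)\xi'(t)\,dt$. Symmetrization, followed by the rotation $(\xi,\xi')\mapsto(\xi+\xi',\xi-\xi')/\sqrt2$, gives $E\|Y(s)\|\le2E\|D\|$.

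Given $\xi'$, the process $D$ is stationary Gaussian with spectral measure $|\int_0^se^{i\lambda t}\xi'(t)dt|^2G(d\lambda)$. Let $\nu$ be the mean of this measure. By Lemma 2.3(iii), $E\|Y(s)\|\lesssim\mathcal G(\nu)$.

For $\lambda\in I_{nj}$ and $\lambda'\in I_{nl}$ we have
$$\Big|\int_0^se^{i(\lambda\pm\lambda')t}dt\Big|^2\le\min\Big(s^2,\frac4{(\lambda-\lambda')^2}\Big)\le k_{j-l},\qquad k_r=\min\Big(s^2,\frac{16T^2}{r^2}\Big).\tag{8}$$
Comparison with integrals gives
$$\sum_{r\in\mathbb Z}k_r\lesssim sT,\qquad\sum_{r\in\mathbb Z}k_r|e^{irh/T}-1|^2\lesssim T\min(s,h)\le T\sqrt{sh}.\tag{9}$$
By (8) and Lemma 2.3(ii), $\mathcal G(\nu)\lesssim\mathcal G(\nu')$, where $\nu'=\sum_{j,l}k_{j-l}q_jq_l\,\delta_{j/T}$. Now use $2q_jq_l\le q_j^2+q_l^2$, and in the terms containing $q_l^2$ use
$$|e^{ijh/T}-1|\le|e^{ilh/T}-1|+|e^{i(j-l)h/T}-1|.$$
By (9),
$$|\nu|\le|\nu'|\lesssim sTv_n^2,\qquad d_{\nu'}^2(h)\lesssim sT\,d_{\mu_n}^2(h)+v_n^2T\sqrt{sh}.\tag{10}$$
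Since $T\ge1$, Lemma 2.3(i) yields $E\|Y(s)\|\lesssim T(s/T)^{1/4}z_n$.

*Step 3: the supremum over $s\le T$.* Put $U=T^{-1}\sup_{s\le T}\|Y(s)\|$. Dyadic chaining in $s$, together with (1), gives
$$EU\le T^{-1}\sum_{r\ge0}2^{r/8}\big(E\|Y(2^{-r}T)\|^8\big)^{1/8}\lesssim z_n\sum_{r\ge0}2^{-r/8}\lesssim z_n .$$
Next let $V(s)=\int_0^s\xi(t)\phi_t\,dt$. This is a Gaussian process with values in $L_2(G)$. By (10),
$$E|V(t+s)-V(t)|^2=|\nu|\lesssim sTv_n^2\qquad(s\le T).$$
The same chaining gives $E\sup_{s\le2T}|V(s)|\lesssim Tv_n$. Furthermore,
$$2sA_{s,\tau}g=e^{i\lambda\tau}V(s)+e^{-i\lambda\tau}\big(V(s+\tau)-V(\tau)\big),$$
and $s+\tau\le2T$. Hence (2) and (7) give $\|U\|_p\lesssim z_n+\sqrt p\,v_n+pm_n$ for $p\ge1$.

*Step 4: all later times.* The variables $U_i=T^{-1}\sup_{s\le T}\|Y(iT+s)-Y(iT)\|$ form a stationary sequence with $U_0=U$, and
$$M_n\le2\sup_{N\ge1}\frac1N\sum_{i<N}U_i.$$
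By Wiener's maximal ergodic inequality, which does not require ergodicity, $\|M_n\|_p\le\frac{2p}{p-1}\|U\|_p$. This proves (6) for $p\ge2$. For $p<2$, use $\|M_n\|_p\le\|M_n\|_2\lesssim z_n$. ∎

For a Borel set $J$ with $G(J)>0$, put $x_J=G(J)^{-1/2}1_J$, $y_J=ix_J$, and
$$h_J(T,\tau)=\langle A_{T,\tau}x_J,x_J\rangle+\langle A_{T,\tau}y_J,y_J\rangle .$$
For disjoint sets $J$, the vectors $x_J,y_J$ form an orthonormal system.

**Lemma 3.2.** *There is an integer $L\ge1$, depending only on $a/b$, such that for $T_n\le T<T_{n+1}$:*

(i) $E\Delta(T)\ge\kappa z_n$;

(ii) $\max_{a\le\tau\le b}\|A_{T,\tau}\|_{HS}\ge\kappa v_n$;

(iii) *$\max_{a\le\tau\le b}|h_J(T,\tau)|\ge\kappa G(J)$ whenever $J$ lies in a cell of level $n+L$.*

*Proof.* Let $L\ge1$ be arbitrary for the moment. Write $\delta=2^{1-L}$, $\lambda_j=j/T_{n+L}$ and $q_j=q_{n+L,j}$. For $J\subset I_{n+L,j}$,
$$h_J(T,\tau)=\frac1{TG(J)}\operatorname{Re}\int_0^T\!\!\int_J\!\int_Je^{i\lambda\tau+i(\lambda-\lambda')t}\,G(d\lambda)G(d\lambda')\,dt .$$
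Here $|\lambda-\lambda'|t\le\delta$ and $|\lambda-\lambda_j|\le\delta$. Expanding $e^{i(\lambda-\lambda_j)\tau}$ in powers of $\tau$, we get
$$h_J(T,\tau)=G(J)\Big(\cos\lambda_j\tau+\sum_{r\ge0}\tau^r\operatorname{Re}\big(\beta_{J,r}e^{i\lambda_j\tau}\big)\Big),\qquad|\beta_{J,r}|\le\frac\delta{r!},\tag{11}$$
where the $\beta_{J,r}$ do not depend on $\tau$.

We first treat the main term. Put $Z(\tau)=\sum q_jg_j\cos\lambda_j\tau$ and $\Theta=E\sup_{[a,1]}|Z|$. Let $\ell=(1-a)/3$, and consider averages over $s\in[a+\ell,1-\ell]$. There is $\kappa_0=\kappa_0(a)>0$ such that the average of $|\cos\lambda s|$ is at least $\kappa_0$ for $\lambda\ge0$, and the average of $|\sin\lambda s|$ is at least $\kappa_0$ for $\lambda\ge1$. Indeed, these averages are continuous and positive, and they tend to $2/\pi$ as $\lambda\to\infty$.

For $0\le h\le\ell$ the points $s\pm h$ lie in $[a,1]$. The two expressions $\frac12(Z(s-h)\pm Z(s+h))$ equal
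$$\sum q_jg_j\cos\lambda_js\,\cos\lambda_jh\qquad\text{and}\qquad\sum q_jg_j\sin\lambda_js\,\sin\lambda_jh .$$
By symmetry of the $g_j$, we may replace the factors depending on $s$ by their moduli. Average over $s$, and apply Jensen's inequality and the contraction principle. This gives
$$E\sup_{0\le h\le\ell}\Big|\sum q_jg_j\cos\lambda_jh\Big|\le\frac\Theta{\kappa_0},\qquad E\sup_{0\le h\le\ell}\Big|\sum_{\lambda_j\ge1}q_jg_j\sin\lambda_jh\Big|\le\frac\Theta{\kappa_0}.$$
Taking $h=0$ shows that $v_{n+L}\lesssim\Theta/\kappa_0$. The sine series over $\lambda_j<1$ has expected supremum at most $v_{n+L}$, as one sees by integrating its derivative. By stationarity of $Z_{\mu_{n+L}}$, it follows that $z_{n+L}\lesssim\lceil1/\ell\rceil\,\Theta/\kappa_0$. Thus $\Theta\ge\kappa_1z_{n+L}$, where $\kappa_1=\kappa_1(a)>0$ does not depend on $L$.

Now fix $L$ so that $12\delta\le\min(\kappa_0,\kappa_1)$. The sum over $r$ in (11) is at most $3\delta$ in modulus, which proves (iii).

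Let $h_j=h_{I_{n+L,j}}(T,\cdot)$, omitting cells of zero mass. Apply the contraction principle to the real and imaginary parts of the coefficients in (11), separately for each $r$. We obtain
$$E\sup_{[a,1]}\Big|\sum g_jh_j\Big|\ge\Theta-6\delta z_{n+L}\ge\tfrac12\kappa_1z_{n+L}.$$
By Lemma 2.1, $E\Delta(T)\ge\kappa z_{n+L}$.

By averaging, some $\tau\in[a,1]$ satisfies $\sum q_j^2\cos^2\lambda_j\tau\ge\kappa_0^2v_{n+L}^2$. For this $\tau$,
$$\sqrt2\,\|A_{T,\tau}\|_{HS}\ge\Big(\sum h_j(\tau)^2\Big)^{1/2}\ge(\kappa_0-3\delta)v_{n+L}.$$
Finally, a cell of level $n$ consists of $2^L$ cells of level $n+L$. The Cauchy–Schwarz inequality and Lemma 2.3(ii) give $v_n\le2^{L/2}v_{n+L}$ and $z_n\lesssim2^{L/2}z_{n+L}$. This proves (i) and (ii). ∎

The process $\xi$ need not be mixing. The next lemma takes the place of mixing.

**Lemma 3.3.** *If $n<l$, $T\ge T_n$ and $T'\ge T_l$, then for all $\tau,\tau'$*
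$$|\langle A_{T,\tau},A_{T',\tau'}\rangle_{HS}|\lesssim v_nv_l\,(v_l/v_n)^{1/3}.$$

*Proof.* By the Isserlis formula, $EX(T,\tau)X(T',\tau')$ is the average over $(t,s)\in[0,T]\times[0,T']$ of
$$\rho(t-s)\rho(t-s+\tau-\tau')+\rho(t-s+\tau)\rho(t-s-\tau').$$
Insert the spectral representation of $\rho$ and integrate in $t$ and $s$. The modulus of the result is at most $2\iint\chi_n\chi_l\,dG\,dG$, where $\chi_n=\min\big(1,2/(T_n|\lambda-\lambda'|)\big)$.

By (8) and (9) with $s=T_n$, we have $\iint\chi_n^2\,dG\,dG\lesssim v_n^2$. Let $R\ge1$, and note that $\sum_jq_{lj}q_{l,j+r}\le v_l^2$ for every $r\ge0$. The union of the squares $I_{li}\times I_{lj}$ with $|i-j|\le R$ therefore has measure at most $3Rv_l^2$. By (8), the integral of $\chi_l^2$ over its complement is at most $Cv_l^2/R$. Hence
$$\iint\chi_n\chi_l\,dG\,dG\lesssim Rv_l^2+R^{-1/2}v_nv_l .$$
Take $R=(v_n/v_l)^{2/3}$. ∎

A *weight* is a locally bounded function $c:[b,\infty)\to[0,\infty)$ that is not identically zero. Put
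$$S=\sup_{T\ge b}c(T)\Delta(T),\qquad\gamma_n=\sup_{T_n\le T<T_{n+1}}c(T).$$
Since $X$ is continuous and the graph of $c$ is separable, $S$ is a supremum over a fixed countable set.

Define a finite or infinite set of indices $\mathcal R$ as follows. Its first element is the least $n$ with $\gamma_n>0$. The element following $n\in\mathcal R$ is the least $l>n$ with $\gamma_l>2\gamma_n$, if there is one. Put
$$H=\sup_{n\ge0}\gamma_nz_n,\qquad\Psi(x)=\sum_{n\in\mathcal R}e^{-\omega_n(x)},\qquad\omega_n(x)=\min\Big(\frac{x^2}{\gamma_n^2v_n^2},\frac x{\gamma_nm_n}\Big).$$

**Theorem 3.1.** *There are an absolute constant $C$ and a constant $\kappa=\kappa(a/b)>0$ such that, for every $G$, every weight $c$ and every $x>0$,*
$$P\{S>C(H+x)\}\le\Psi(x),\tag{12}$$
$$P\{S\ge\kappa(H+x)\}\ge\kappa\min\big(1,\Psi(x)\big).\tag{13}$$

*Proof.* Use (6) and Markov's inequality with the moment of order $p=\omega_n(x)$. For every $n$ with $\gamma_n>0$ this gives
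$$P\{\gamma_nM_n>C(\gamma_nz_n+x)\}\le e^{-\omega_n(x)}.\tag{14}$$
By the definition of $\mathcal R$, we have $S\le2\sup_{n\in\mathcal R}\gamma_nM_n$. This proves (12).

We turn to (13). By (4), we may assume that $ES<\infty$. Lemma 3.2(iii), applied to a heaviest cell of level $n+L$, gives $\max_{a\le\tau\le1}\|A_{T,\tau}\|_{op}\ge\kappa m_n$ for $T_n\le T<T_{n+1}$. Together with (3) and the other parts of that lemma, this yields
$$\|S\|_p\ge\kappa\gamma_n\big(z_n+\sqrt p\,v_n+pm_n\big)\qquad(n\ge0,\ p\ge1).\tag{15}$$
In particular $ES\ge\kappa H$. Fix $p=1-\ln\min(1,\Psi(x))$. The main step is to prove that
$$\|S\|_p\ge\kappa x.\tag{16}$$

There is $N\ge1$ such that at least $N$ indices $n\in\mathcal R$ satisfy
$$\omega_n(x)\le u:=p+2\ln N.\tag{17}$$
Otherwise the numbers $\omega_n(x)$ could be arranged in nondecreasing order, with the $N$th one exceeding $p+2\ln N$. We would then have $\Psi(x)\le e^{-p}\pi^2/6<\min(1,\Psi(x))$, which is impossible.

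Inequality (17) means that $\max(\gamma_nv_n\sqrt u,\ \gamma_nm_nu)\ge x$. Let $N_0=N_0(a)$ be a large constant. Then (16) follows at once from (15) if $N\le N_0$, or if $\ln N\le p$, or if $\gamma_nv_n\ge x$ for some $n$. We may therefore assume that
$$N>N_0,\qquad u\le3\ln N,\qquad\gamma_nm_n\le\gamma_nv_n<x\quad\text{for all }n.$$
One of the following alternatives holds for at least half of our $N$ indices:

- (A) $\gamma_nm_n\ge x/u$;
- (B) $\gamma_nm_n<x/u$ and $\gamma_nv_n\ge x/\sqrt u$.

List these indices in increasing order and keep every $\lceil\sqrt N\rceil$th one. We get a set $\mathcal K$ of $K$ indices, where $N^{1/3}\le K\le N$. For $n<l$ in $\mathcal K$ we have $\gamma_l\ge2^{\sqrt N}\gamma_n$. Hence, with $\varepsilon=3\cdot2^{-\sqrt N}\ln N$,
$$m_l\le\varepsilon m_n\ \text{ in case (A)},\qquad v_l\le\varepsilon v_n\ \text{ in case (B)}.$$
The choice of $N_0$ makes $\varepsilon$ as small as we need.

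*Case (A).* For $n\in\mathcal K$, let $I_n$ be a heaviest cell of level $n+L$. Then $2^{-L}m_n\le G(I_n)\le m_n$. The sets
$$J_n=I_n\setminus\bigcup_{l\in\mathcal K,\ l>n}I_l$$
are disjoint, and $G(J_n)\ge(2^{-L}-2\varepsilon)m_n\ge2^{-L-1}m_n$. By Lemma 3.2(iii),
$$\sup_{T\ge1,\ a\le\tau\le1}c(T)|h_{J_n}(T,\tau)|\ge\kappa x/u.$$
The second bound of Lemma 2.1 gives $ES\ge\kappa(x/u)\ln K$. Since $\ln K\ge u/9$, (16) follows.

*Case (B).* For $n\in\mathcal K$, choose $t_n\in[T_n,T_{n+1})$ with $c(t_n)\ge\gamma_n/2$. By Lemma 3.2(ii), choose $\tau_n\in[a,1]$ with $\|A_{t_n,\tau_n}\|_{HS}\ge\kappa v_n$. Put $B_n=A_{t_n,\tau_n}/\|A_{t_n,\tau_n}\|_{HS}$. By (7) and Lemma 3.3, for some $D=D(a)\ge1$,
$$\|B_n\|_{op}\le D\frac{m_n}{v_n}\le\frac D{\sqrt u}\le\frac D{\sqrt{\ln K}},\qquad|\langle B_n,B_l\rangle_{HS}|\le D\varepsilon^{1/3}\le\frac12\quad(n\ne l).$$
Moreover, $S\ge\kappa xu^{-1/2}\max_{n\in\mathcal K}|Q(B_n)|$. Lemma 2.2 gives $ES\ge\kappa x\sqrt{(\ln K)/u}$, and (16) follows again.

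We have shown that $\|S\|_p\ge\kappa(H+x)$. By (1) and the Paley–Zygmund inequality, there is an absolute $C_0\ge1$ such that
$$P\{S\ge\tfrac12\|S\|_r\}\ge\tfrac14\big(\|S\|_r/\|S\|_{2r}\big)^{2r}\ge e^{-C_0r}\qquad(r\ge1).$$
Take $r=\max(1,p/C_0)$. Then $\|S\|_r\gtrsim\|S\|_p$ by (1), and $e^{-C_0r}\ge e^{-C_0-1}\min(1,\Psi(x))$. This proves (13). ∎

Call a weight *admissible* if $S<\infty$ almost surely.

**Corollary 3.1.** *A weight is admissible if and only if $H<\infty$ and $\Psi(x)<\infty$ for some $x$. Otherwise $S=\infty$ almost surely.*

*Proof.* If $\Psi$ is finite somewhere, then $\Psi(x)\to0$ as $x\to\infty$ by dominated convergence. So (12) gives sufficiency. If either condition fails, (13) gives $ES=\infty$, and (4) applies. ∎

**Example 3.1.** Let $b=1$ and let $G$ be supported in $[0,1]$. Then $z_n\asymp v_n$ by Lemma 2.3(ii). None of the following measures has a square integrable density, so none is covered by [1]. The weights are specified for large $T$.

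| $G$ | order of $m_n$ | order of $v_n$ | $c(T)$ |
|---|---|---|---|
| density $\lambda^{d-1}$, $0<d<1/2$ | $T_n^{-d}$ | $T_n^{-d}$ | $T^d/\ln\ln T$ |
| density $\lambda^{-1/2}$ | $T_n^{-1/2}$ | $(n/T_n)^{1/2}$ | $\sqrt{T/(\ln T\,\ln\ln T)}$ |
| Cantor measure, $d=\ln2/\ln3$ | $T_n^{-d}$ | $T_n^{-d/2}$ | $\sqrt{T^d/\ln\ln T}$ |
| $G([0,\lambda])=1/\ln(e/\lambda)$ | $1/n$ | $1/n$ | $\ln T/\ln\ln\ln T$ |

In each row $H<\infty$. For the $k$th element $n$ of $\mathcal R$, as $k\to\infty$, the exponent $\omega_n(x)$ has order $x\ln k$ in the first and last rows and $x^2\ln k$ in the other two. So the weights are admissible.

The series $\Psi(x_0)$ diverges for a small $x_0$, and the same $x_0$ serves for all the weights $c(T)1_{\{T\ge A\}}$. By (13), $\limsup c(T)\Delta(T)>0$ with positive probability. Hence none of these weights remains admissible after multiplication by a function tending to infinity.

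We now return to square integrable densities. Put
$$\Lambda=\limsup_{n\to\infty}z_n\sqrt{\frac{T_n}{\ln n}},\qquad\Gamma=\limsup_{T\to\infty}\sqrt{\frac T{2\ln\ln T}}\;\Delta(T).$$

**Theorem 3.2.** *Let $\xi$ have a spectral density $f\in L_2(\mathbb R)$, and let $c(T)=\big(T/\ln(e+\ln(T/b))\big)^{1/2}$.*

(i) *The weight $c$ is admissible if and only if $\Lambda<\infty$. In that case $H<\infty$ and*
$$P\{S>C(H+y\|f\|_{L_2})\}\le2e^{-y}\qquad(y\ge2).$$

(ii) *Almost surely, $\Gamma\le C(\Lambda+\|f\|_{L_2})$. If $\Lambda=\infty$, then $\Gamma=\infty$ almost surely.*

(iii) *If $\Lambda=0$, then almost surely*
$$\Gamma=\max_{a\le\tau\le b}\sigma_f(\tau),\qquad\sigma_f^2(\tau)=4\pi\int_{-\infty}^\infty f^2(\lambda)\cos^2\lambda\tau\,d\lambda.$$

*Proof.* We have $q_{nj}^2\le4T_n^{-1}\int_{I_{nj}}f^2$. Together with Lemma 2.3(ii), this gives
$$T_nv_n^2\le2\|f\|_{L_2}^2,\qquad\sqrt{T_n}\,z_n\lesssim\mathcal G(f^2d\lambda).\tag{18}$$
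Let $\varphi(r)$ be the average over $[0,r]$ of the decreasing rearrangement of $2f1_{[0,\infty)}$. Then $m_n\le T_n^{-1}\varphi(1/T_n)$. Since $\varphi$ is nonincreasing, Hardy's inequality gives
$$\sum_nT_nm_n^2\le2\int_0^\infty\varphi^2(r)\,dr\le16\|f\|_{L_2}^2.$$

Put $B=6\|f\|_{L_2}$ and $x=yB$ with $y\ge2$. Since $\gamma_n^2\le2T_n/\ln(e+n\ln2)$, we have $\sum(\gamma_nm_n)^2\le B^2$. The function $t^{-2}e^{-x/t}$ increases on $(0,B]$. Therefore
$$\sum_{n\ge0}e^{-\omega_n(x)}\le\sum_{n\ge0}(e+n\ln2)^{-9y^2}+e^{-y}\sum_{n\ge0}\frac{(\gamma_nm_n)^2}{B^2}\le2e^{-y}.\tag{19}$$
Also, $H<\infty$ if and only if $\Lambda<\infty$. So (i) follows from Theorem 3.1 and Corollary 3.1. The bound in (ii) follows from (14), (19) and the Borel–Cantelli lemma. If $\Lambda=\infty$, then $S=\infty$ almost surely, and continuity of $X$ gives $\Gamma=\infty$.

We prove (iii) by approximation. We may write $\xi(t)=\int\psi(t-s)\,dB_s$, where $(B_s)$ is a Brownian motion and $\psi$ is real with unitary Fourier transform $\mathcal F\psi=\sqrt f\in L_4$. Given $0<\varepsilon<1$, choose a real $\psi_1\in C_c^\infty$ with $\|\mathcal F\psi-\mathcal F\psi_1\|_{L_4}\le\varepsilon^2$. Let $\eta(t)=\int\psi_1(t-s)\,dB_s$. Its spectral density $f_1=|\mathcal F\psi_1|^2$ satisfies $\|f-f_1\|_{L_2}=O(\varepsilon^2)$. A subscript on $X$ or $\Gamma$ will indicate the underlying process.

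The functions $\tau\mapsto\int_{i-1}^i\eta(t+\tau)\eta(t)\,dt$, $i\ge1$, form a stationary finitely dependent sequence in the Sobolev space $W_2^1[0,1]$, with all moments finite. The classical law of the iterated logarithm for finitely dependent sequences gives, for each $\tau$,
$$\limsup_{T\to\infty}\sqrt{T/(2\ln\ln T)}\,|X_\eta(T,\tau)|=\sigma_{f_1}(\tau)\quad\text{almost surely}.$$
Here $\sigma_{f_1}^2(\tau)=\lim T\,EX_\eta^2(T,\tau)$ by the Isserlis and Plancherel formulas. The integrals over $[\lfloor T\rfloor,T]$ are $o(\sqrt T)$ in $W_2^1$ by the Borel–Cantelli lemma.

Split the sequence into finitely many independent identically distributed subsequences. The bounded law of the iterated logarithm in Hilbert space [14, Chapter 8] shows that $\sqrt{T/\ln\ln T}\,X_\eta(T,\cdot)$ stays bounded in $W_2^1$ as $T\to\infty$. These functions are thus equicontinuous, and $\Gamma_\eta=\max_{[a,1]}\sigma_{f_1}$ almost surely.

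Put $\zeta_\pm=\varepsilon^{-1}(\xi-\eta)\pm\varepsilon(\xi+\eta)$. By polarization,
$$X_\xi-X_\eta=\tfrac14(X_{\zeta_+}-X_{\zeta_-}).$$
The processes $\zeta_\pm$ are stationary Gaussian. Their spectral densities satisfy
$$f_\pm\le8\varepsilon^{-2}(f+f_1),\qquad\|f_\pm\|_{L_2}\le\varepsilon^2\big(2+2\|\mathcal F\psi\|_{L_4}\big)^2.$$
The quantity $z_n$ is monotone, homogeneous and subadditive in $G$. By (18) and Lemma 2.3(i), the rapidly decreasing density $f_1$ has $\Lambda=0$. Hence the densities $f_\pm$ have $\Lambda=0$ too. By (ii),
$$|\Gamma_\xi-\Gamma_\eta|\le\tfrac14(\Gamma_{\zeta_+}+\Gamma_{\zeta_-})=O(\varepsilon^2).$$
Finally, $|\sigma_f-\sigma_{f_1}|\le\sqrt{4\pi}\,\|f-f_1\|_{L_2}$. Let $\varepsilon\to0$ along a sequence. ∎

**Theorem 3.3.** *Let $w:[0,\infty)\to[1,\infty)$ be nondecreasing. Consider the spectral densities satisfying*
$$\int_{-\infty}^\infty f^2(\lambda)\,w(|\lambda|)\,d\lambda<\infty.\tag{20}$$

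(i) *If $\int_1^\infty\frac{d\lambda}{\lambda w(\lambda)}<\infty$, then $\Lambda=0$ for every such $f$. Thus the tail bound and the exact law of Theorem 3.2 hold.*

(ii) *If this integral diverges, then for every unbounded weight there is such an $f$ with $S=\infty$ almost surely.*

*Proof.* (i) By (18), it is enough to show that $\mu=f^2d\lambda$ has $\mathcal G(\mu)<\infty$. This is a classical criterion of Hunt's type, and we recall the argument. If $\nu$ is supported in $[-R,R]$, $R\ge2$, then $d_\nu(h)\le|\nu|^{1/2}\min(2,Rh)$. So (5) gives $\mathcal G(\nu)\lesssim\sqrt{|\nu|\ln R}$. With $R_j=\exp(2^j)$,
$$\mathcal G(\mu)\lesssim|\mu|^{1/2}+\sum_{j\ge0}2^{j/2}\mu\{R_j\le|\lambda|<R_{j+1}\}^{1/2}\le|\mu|^{1/2}+\Big(\sum_{j\ge0}\frac{2^j}{w(R_j)}\Big)^{1/2}\Big(\int w(|\lambda|)\,d\mu\Big)^{1/2}.$$
The series converges, because $2^{j-1}/w(R_j)\le\int_{R_{j-1}}^{R_j}d\lambda/(\lambda w(\lambda))$.

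(ii) For $r\ge1$ choose $n_r$ with $\gamma_{n_r}\ge4^r$. The numbers $w_i=w(4^i+1)$ satisfy $\sum1/w_i=\infty$. So there are disjoint finite sets $D_r\subset\{2,3,\dots\}$ with $s_r:=\sum_{i\in D_r}1/w_i\ge T_{n_r}$.

For $i\in D_r$, let $G$ spread the mass $q_i=2^{-r}/(w_is_r)$ uniformly over $[4^i,4^i+1/T_{n_r})$. This interval is a cell of level $n_r$. The total mass of $G$ is 1, and the integral in (20) is at most
$$\sum_rT_{n_r}\sum_{i\in D_r}q_i^2w_i=\sum_r4^{-r}T_{n_r}/s_r<\infty.$$

We now use the classical nested interval argument for lacunary series. For any phase $\theta$, every interval of length at least $\frac{8\pi}34^{-i}$ contains an interval of length $\frac{2\pi}34^{-i}$ on which $\cos(4^i\tau+\theta)\ge\frac12$. Hence, for any phases $\theta_i$, some $\tau\in[0,1]$ satisfies $\cos(4^i\tau+\theta_i)\ge\frac12$ for all $i\in D_r$. Therefore
$$z_{n_r}\ge\mathcal G\Big(\sum_{i\in D_r}q_i^2\delta_{4^i}\Big)\ge\frac12\sum_{i\in D_r}q_i\,E(g_i^2+g_i'^2)^{1/2}\ge2^{-r-1}.$$
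Thus $H=\infty$, and Corollary 3.1 applies. ∎

For $w(\lambda)=\ln^{2\alpha}(e+\lambda)$, $\alpha\ge0$, case (i) occurs exactly when $\alpha>1/2$.

As in [1], the upper bound yields a test of the hypothesis that the observed process is stationary Gaussian with mean zero and a given correlation function $\rho$.

**Criterion 3.1.** Fix a level $\varepsilon\in(0,1)$ and a weight that is admissible for $\rho$. Find $x$ with $\Psi(x)\le\varepsilon$, and let $C$ be the constant in (12). Reject the hypothesis as soon as, for some $T\ge b$,
$$c(T)\sup_{a\le\tau\le b}|\hat\rho_T(\tau)-\rho(\tau)|>C(H+x).$$

By (12), a true hypothesis is rejected with probability at most $\varepsilon$, however long the observation lasts. Suppose instead that the observed process is stationary and ergodic, and that its correlation function differs from $\rho$ somewhere on $[a,b]$. If $c(T)\to\infty$, then rejection occurs almost surely, by Birkhoff's theorem.

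## 4. Concluding remarks

Up to constants, the tail of the weighted supremum of the correlogram error depends on the spectral measure only through three norms of the cell masses: their maximum $m_n$, their Euclidean norm $v_n$, and the expected uniform norm $z_n$ of the associated Gaussian Fourier series. In the setting of [1], this replaces $(\ln T)^\beta$, $\beta>2$, by $\sqrt{\ln\ln T}$, and $\alpha>2$ by $\alpha>1/2$. Neither can be improved further.

The two-sided estimate concerns correlograms on a fixed interval of lags with $T\ge b$, and not general square-Gaussian processes. Unlike the constants in [1], ours have not been evaluated numerically. A practical use of Criterion 3.1 would require a numerical value of $C$.
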